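\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\al}{\mathrm{al}}

\begin{document}
\begin{center}
{\bf\LARGE A Quasi-Polynomial Size SDP Relaxation with Exponentially Small Gap for Submodular Box-Constrained Quadratic Programming\par}
\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Zhang and Wang showed that the semidefinite programming (SDP) relaxation of submodular box-constrained quadratic programming (BCQP) keeps a worst-case gap of $\Omega(n/m^2)$ after any $m$ linear cuts are added. The number of cuts must therefore be exponential in the number of correct digits. We show that auxiliary variables remove this barrier in every dimension. For all $n$ and $\eps$, we construct one SDP relaxation, independent of the instance, of size $(n\log\frac1\eps)^{O(\log\log(n/\eps))}$, whose gap is at most $\eps$ on every normalized submodular instance. For example, gap $2^{-n}$ is attained with size $n^{O(\log n)}$, whereas it requires $2^{\Omega(n)}$ linear cuts. No assumption is made on sparsity, conditioning or the linear term. The proof builds a piecewise quadratic certificate along a monotone path of stationary points. It then uses an electrical network argument to show that a fixed family of digit functions can reproduce the instance-dependent breakpoints of this certificate.

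\vspace{2ex}
\noindent\textbf{Keywords:} submodular quadratic programming; semidefinite relaxation; relaxation gap; extended formulation
\end{abstract}

\section{Introduction}
Submodular BCQP is the nonconvex problem
\begin{equation}\label{eq:qp}
\min_x\; x^\top Qx+c^\top x\quad\mbox{s.t.}\quad x\in[0,1]^n,
\end{equation}
where $Q$ is symmetric and $Q_{ij}\le0$ for $i\ne j$. Following \citet{ZW}, let $\mathcal N^n_\infty$ be the set of such instances with all entries in $[-1,1]$, and let $\mathcal M_n=\mathrm{conv}\{(x,xx^\top):x\in[0,1]^n\}$. Relaxations that do not depend on the instance are needed when $(Q,c)$ is itself a decision variable, as in the moment and distributionally robust problems of \citet{BNW}.

\citet{BNW} proved that the basic SDP relaxation with $X\le x\mathbf 1^\top$ is tight for $n\le3$ and not for $n=4$. \citet{ZW} then proved that for $n\ge4$, any $m$ valid linear cuts in the variables $(x,X)$ leave a gap of $\Omega(n/(m+1)^2)$ on $\mathcal N_\infty^n$, and they asked how to design constraints that reduce the gap. By their bound, gap $\eps$ costs $\Omega(\sqrt{n/\eps})$ cuts. Discretizing the box also costs a power of $1/\eps$. This leads to the following question:
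\begin{quote}\centering
\emph{If auxiliary variables are allowed, can one SDP relaxation of moderate size have an exponentially small gap on all of $\mathcal N^n_\infty$?}
\end{quote}
We show that it can. Theorem~\ref{thm:main} gives gap $\eps$ with size
\[
\big(n\log\tfrac1\eps\big)^{O(\log\log(n/\eps))},
\]
which is quasi-polynomial in the dimension and the number of digits. The relaxation is a moment relaxation of low degree in short windows of binary digits.

The proof has three steps. First, we add a small convex penalty to the objective and move its center across the box. The minimizer then follows a monotone piecewise linear path without jumps (Section~\ref{sec:path}). Young's inequality along this path gives a certificate that is a sum of nonnegative bivariate functions.

Second, this certificate uses functions $(y-p)_+$ at instance-dependent points $p$, and these do not lie in any fixed space of small dimension. We replace them by surrogates (Section~\ref{sec:surrogate}). A surrogate reads the rough position of $y$ from \emph{other} variables, which we call clocks, and refines it by a factor $R$ using a window of the digits of $y$.

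Third, a surrogate is wrong only if $y$ disagrees with one of its clocks. We choose the clocks so that any disagreement makes the certificate large, by a factor $R/\poly$ more than the error it causes. The errors are then absorbed completely (Section~\ref{sec:core}).

\section{Preliminary and related literature}
\subsection{Preliminary concepts and results}
\noindent\textbf{Lifted relaxations.} A \emph{lifted SDP relaxation of size $s$} is a set $\mathcal R\supseteq\mathcal M_n$ that is a linear image of the solution set of a linear matrix inequality of order $s$. Its \emph{gap} on $(Q,c)$ is the value of \eqref{eq:qp} minus $\inf_{(x,X)\in\mathcal R}\,(Q\bullet X+c^\top x)$.\medskip

\noindent\textbf{Monotonicity.} Let $G(x,t)$ be continuous and submodular in $x$ on a box, with $G(\cdot,t')-G(\cdot,t)$ nonincreasing for $t'>t$. Then the least minimizer of $G(\cdot,t)$ is nondecreasing in $t$ \citep{Topkis}.

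We also use three facts about a symmetric matrix $H$ with nonpositive off-diagonal entries \citep{BP}. Its least eigenvalue has a nonnegative eigenvector. If $H\succ0$, then $H^{-1}\ge0$ entrywise. If $H=H_1-H_2\succ0$ with $H_1$ positive diagonal and $H_2\ge0$ entrywise, then $H_1^{-1}H_2$ has spectral radius less than $1$.\medskip

\noindent\textbf{Whitney grids.} Let $K$ be a power of two. Split each interval $[2^{-j-1},2^{-j}]$, $j\ge1$, and its mirror image about $1/2$, into $K$ equal \emph{cells}. Let $\mathcal W_K$ be the set of endpoints. The length of a cell is at most $1/K$ times its distance to $\{0,1\}$, and any $K$ consecutive cells have lengths within a factor $2$.

\subsection{Related literature}
Exact compact formulations of \eqref{eq:qp} are known when the diagonal of $Q$ is nonpositive \citep{Padberg}, when $c\le0$ \citep{KK}, when $n\le3$ \citep{BNW}, and under sparsity conditions \citep{Kh}. For general submodular instances, the guarantees known to us are polynomial in $1/\eps$. This holds for discretization followed by a minimum cut formulation \citep{Ishikawa,Bach} and for piecewise polynomial dual relaxations \citep{Bau}. Our bound improves on these at high accuracy; for $\eps=n^{-O(1)}$, discretization already has polynomial size.

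The model for our result is the lifted polyhedral approximation of the second-order cone by \citet{BTN}, whose size is logarithmic in $1/\eps$. Several of our tools are standard. The relaxation is of moment type \citep{Lasserre}, and binary expansions were used in relaxations by \citet{BM}. The sorting in Section~\ref{sec:path} is that of the Lov\'asz extension \citep{Lovasz,Bach}. Lemma~\ref{lem:chain} is the usual exactness of local relaxations on a chain \citep{WJ}. For electrical networks, see \citet{LP}.

\section{A lifted SDP relaxation of quasi-polynomial size}\label{sec:relax}
Let $n\ge2$ and $0<\eps\le1/4$, and let $\eps_0=2^{-N_0}$ be the largest power of two not exceeding $\eps/(6n^2)$. We write $\poly$ for any quantity bounded by $(nN_0)^C$ with $C$ an absolute constant. The construction has parameters $K,K',N_1,R,d$, which will be fixed in this order and depend only on $n$ and $\eps$. Here $K,K',R$ are powers of two of polynomial size, and $N_1=O(N_0)$. In Sections~\ref{sec:path}--\ref{sec:core}, bounds written $\poly$ do not depend on $R$.

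Let $\X=(\eps_0\mathbb Z\cap(0,1))^n$, and list $\mathcal W_K$ in increasing order as $(\theta_a)_{a\in\mathbb Z}$ with $\theta_0=1/2$. We write $[\,\cdot\,]$ for the indicator of a condition. The \emph{base features} are the following functions on $\X$:
\[
[x_i\ge\theta_a]\qquad\mbox{and}\qquad y_{ia}=\frac{(x_i-\theta_{a-1})_+-(x_i-\theta_a)_+}{\theta_a-\theta_{a-1}}.
\]
Only $O(nKN_0)$ of them are distinct. A \emph{feature} is a function $(1-\vartheta)y+\vartheta y'$, where $y,y'$ are base features and
\[
\vartheta\in\mathcal V:=\{0,1\}\cup\big(\mathcal W_{K'}\cap[2^{-N_1},1-2^{-N_1}]\big).
\]
All features take values in $2^{-N}\mathbb Z\cap[0,1]$ for some $N=O(N_0)$. Write $y^{[\ell]}=\lfloor2^\ell y\rfloor$. The \emph{symbol} of a feature $y$ at level $\ell\in\{0,\dots,N\}$ is
\[
\big(\,y^{[\ell]}\bmod R,\ \ \min\{y^{[\ell]},R\},\ \ \min\{2^\ell-y^{[\ell]},R\}\,\big).
\]
Let $\mathcal L_d$ be the span of the functions on $\X$ that depend on at most $d$ symbols. Every feature is a linear combination of its binary digits, so the features and the coordinates $x_i$ lie in $\mathcal L_1$.

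\begin{definition}
A \emph{pseudo-expectation} is a linear map $\E:\mathcal L_{2d}\to\mathbb R$ with $\E1=1$ and $\E\varphi^2\ge0$ for all $\varphi\in\mathcal L_d$. The set $\mathcal R_{n,\eps}$ consists of all $(x,X)$ within entrywise distance $2\eps_0$ of $(\E x,\E xx^\top)$ for some pseudo-expectation $\E$.
\end{definition}

Every point of the box is within $\eps_0$ of $\X$ in each coordinate, so $\mathcal R_{n,\eps}\supseteq\mathcal M_n$. There are polynomially many symbols, each with polynomially many values. We will take $d=O(\log N)$, so $\mathcal R_{n,\eps}$ is a lifted SDP relaxation of size
\begin{equation}\label{eq:size}
\dim\mathcal L_d+O(n^2)=(nN_0)^{O(\log N_0)}.
\end{equation}

Call a function \emph{local} if it depends on $O(\log N)$ symbols. Write $\varphi\unrhd\psi$ if $\varphi-\psi$ is a sum of nonnegative local functions. A product of two such sums is again one. We never multiply more than a bounded number of local functions, so one choice $d=O(\log N)$ serves throughout. A nonnegative local function is the square of a local function, so $\varphi\unrhd0$ implies $\E\varphi\ge0$. Binary expansion gives $1\unrhd y\unrhd0$ for each feature, and hence $1\unrhd x_ix_j\unrhd0$.

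The analysis passes through the following object.

\begin{definition}\label{def:harm}
A \emph{harmonic system} consists of a submodular quadratic $G$ with Hessian $H$, whose variables are called \emph{nodes}; a feature $y_j$ for each node; a set of \emph{binary} nodes, whose features take values in $\{0,1\}$; and a continuous, nondecreasing, piecewise linear path $\gamma$ from $\mathbf 0$ to $\mathbf 1$. With $A(t)$ the set of nonbinary nodes $j$ such that $0<\gamma_j(t)<1$, we require for all $t$ that
\[
\partial_jG(\gamma(t))=0\quad(j\in A(t)),\qquad H_{A(t)A(t)}\succ0.
\]
The \emph{edges} are the pairs of distinct nodes with $w_{jk}:=-H_{jk}>0$. The \emph{excess} is the function on $\X$ given by
\[
F=G(y)-G(\mathbf 0)-\sum_{j\ \mathrm{binary}}y_j\int\partial_jG(\gamma)\,d\gamma_j .
\]
The system is \emph{$(m,\kappa)$-bounded} if it uses only base features, has at most $m$ nodes and $m$ linear pieces, and satisfies $\dot\gamma_k\le\kappa\dot\gamma_j$ for each edge $jk$ whenever $0<\gamma_j<1$.
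\end{definition}

\section{A harmonic system for every submodular instance}\label{sec:path}
Fix a pseudo-expectation $\E$ and an instance in $\mathcal N_\infty^n$ with no off-diagonal entry in $(-\eps_0,0)$. Let $f$ be its objective, shifted so that its minimum on the box is $\eps_0$. Then $\eps_0\le f\le1/\eps_0$ and $|\partial_if|\le3n$ on the box. Put $B=4N_0$ and $S=8n$, and let $K$ be the least power of two with $K\ge4B^2S^2$.

\subsection{A chain of windows}
The \emph{index} of $x_i$ is the integer $a$ with $\theta_{aB-B/2}\le x_i<\theta_{aB+B/2}$. Let $L$ be least such that all indices on $\X$ lie in $[-L+2,L-2]$. The \emph{labels} are the base features $b_{ia}=[x_i\ge\theta_{aB+B/2}]$ for $-L\le a<L$.

Order the labels as $b^1,\dots,b^M$ by nonincreasing pseudo-expectation, with $b_{ia}$ before $b_{i,a+1}$. Put $b^0=1$, $b^{M+1}=0$ and $\pi_k=\E(b^k-b^{k+1})$. Then $\pi$ is a probability vector. Let $a^k$ be the index vector obtained by setting exactly the first $k$ labels to $1$. Every function $\varphi$ of one index is affine in the labels, so
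\begin{equation}\label{eq:marg}
\E\,\varphi(\mbox{index of }x_i)=\sum_k\pi_k\varphi(a_i^k).
\end{equation}

For a shift $s\in\mathbb Z^n$, define
\[
W_k^s=\prod_i\big[\theta_{(a^k_i-1)B+s_i},\,\theta_{(a^k_i+1)B+s_i}\big],\qquad \Omega(s)=\sum_k\pi_k\min_{W^s_k}f.
\]
Start from $s=0$, and move to a neighbor $s\pm\mathbf e_i$ whenever this more than doubles $\Omega$. The process stops within $2N_0=B/2$ steps. Fix the final $s$, and write $W_k=W_k^s$ and $\Omega=\Omega(s)$. Let $\Gamma_k$ be the largest value of $\min_{W_k^{s'}}f$ over $s'=s$ and its $2n$ neighbors. Then
\begin{equation}\label{eq:Gamma}
\sum_k\pi_k\Gamma_k\le5n\,\Omega.
\end{equation}

Put $o_{ia}=\theta_{aB+s_i}$. The intervals $[o_{ia},o_{i,a+1}]$ are the \emph{blocks} of coordinate $i$, so each side of $W_k$ consists of two blocks. We write $I\subseteq W_k$ if $I$ is one of them. For each block that occurs in some window, set
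\[
\lambda_I=\frac1{5n^2}\min\{\Gamma_k:I\subseteq W_k\}.
\]
Let $\Phi_i$ be a $C^1$ function with $\Phi_i''=2\lambda_I/|I|^2$ on these blocks and $\Phi_i''=0$ elsewhere. Define the convex penalties
\[
\Psi_{ia}(\xi)=\Phi_i(\xi)-\Phi_i(o_{ia})-\Phi_i'(o_{ia})(\xi-o_{ia})+4n\,\mathrm{dist}\big(\xi,[o_{i,a-1},o_{i,a+1}]\big).
\]
They satisfy
\begin{equation}\label{eq:pen}
0\le\Psi_{i,a_i^k}(x_i)\le\Gamma_k/(5n^2)\qquad(x\in W_k).
\end{equation}
Each difference $\Psi_{i,a+1}-\Psi_{ia}$ is decreasing, and is affine on every block. Let
\begin{equation}\label{eq:G}
G(x,b)=f(x)+\sum_i\Big(\Psi_{i,-L}(x_i)+\sum_ab_{ia}(\Psi_{i,a+1}-\Psi_{ia})(x_i)\Big).
\end{equation}
For $t\in[0,M]$, let $b(t)$ raise the $k$-th label from $0$ to $1$ at unit speed during $[k-1,k]$, and put $G_t=G(\cdot,b(t))$. Thus $G_k=f+\sum_i\Psi_{i,a^k_i}$. Let $z^k$ be the least minimizer of $G_k$ on the box. Then $z^k\in W_k$ because $4n>|\partial_if|$, and $z^0\le\dots\le z^M$ by monotonicity.

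\subsection{A path without jumps}
The penalties need not make $G_t$ convex. The next lemma shows that they make it strictly convex in the coordinates where it is stationary. Its proof is in Appendix~\ref{app:stable}.

\begin{lemma}\label{lem:stable}
Let $t\in[k,k+1]$ and $z^k\le z\le z^{k+1}$. Let $A$ be a set of coordinates $j$, each with a block $I_j\ni z_j$, such that the partial derivative $\partial_jG_t(z)$ taken within $I_j$ is zero. Put $\Lambda=\mathrm{Diag}(2\lambda_{I_j}/|I_j|^2)_{j\in A}$. Then $(\nabla^2f)_{AA}+\Lambda\succ(\eps_0/n)\,\mathrm{Id}$.
\end{lemma}

\begin{lemma}\label{lem:path}
There is a continuous nondecreasing path $z(t)$, $t\in[0,M]$, with $O(nL)$ linear pieces, such that $z(k)=z^k$ and $z(t)$ is a stationary point of $G_t$.
\end{lemma}
\begin{proof}
Let $t\in[k,k+1]$, and let $\Pi_t(x)$ be the proximal point of $x-\tau\nabla f(x)$ for the separable convex function $\tau(G_t-f)$ on the box. For small $\tau>0$, the map $\Pi_t$ is nondecreasing in $x$ and in $t$. It therefore maps the order interval $O=[z^k,z^{k+1}]$ into itself. Its fixed points are the stationary points of $G_t$, and every limit point of an orbit is a fixed point \citep[Chapter~10]{Beck}.

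Let $z\in O$ be a fixed point. Let $A$ be the set of coordinates with a vanishing one-sided derivative at $z$. If two blocks qualify as $I_j$, take the one with smaller curvature. For $x$ near $z$, the point $\Pi_t(x)$ agrees with $z$ outside $A$. If $x$ also agrees with $z$ outside $A$, then entrywise
\[
|\Pi_t(x)-z|_A\le(\mathrm{Id}+\tau\Lambda)^{-1}\big(\mathrm{Id}-\tau(\nabla^2f)_{AA}\big)\,|x-z|_A .
\]
By Lemma~\ref{lem:stable}, this matrix has spectral radius less than $1$. So every fixed point in $O$ attracts a neighborhood, and the basins of attraction partition $O$ into relatively open sets. As $O$ is connected, it contains exactly one fixed point $z(t)$.

Uniqueness gives continuity in $t$. Iterating $\Pi_{t'}$ from $z(t)$ shows that $z(t')\ge z(t)$ for $t'>t$. Hence there are $O(nL)$ time intervals on which each coordinate stays at one block endpoint or inside one block. On such an interval, the coordinates of the second kind solve a linear system whose right side is affine in $t$. Its matrix is fixed, and is nonsingular by Lemma~\ref{lem:stable}.
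\end{proof}

\begin{proposition}\label{prop:reduce}
There are $m=\poly$ and $1\le\kappa\le2^{O(N_0)}$, depending only on $n$ and $\eps$, such that for all $f$ and $\E$ as above, some $(m,\kappa)$-bounded harmonic system satisfies $\E f\ge\E F$.
\end{proposition}
\begin{proof}
The nodes are the labels and the features $y_{ia}$ of the cells in $[o_{i,-L-1},o_{i,L+1}]$. In the cross terms of $f$, write $x_i$ as an affine function of the $y_{ia}$. Write every univariate function in \eqref{eq:G} as a constant plus the sum of its increments over the cells. This turns $G$ into a submodular quadratic in the nodes, with no edge between cells of one coordinate. Let $\gamma(t)$ consist of $b(t)$ and the cell coordinates of $z(t)$.

Declare binary the labels, the cells of $W_0$, and the cells of $W_M$. On $\X$, the features of the cells of $W_0$ equal $1$, and those of the cells of $W_M$ equal $0$. Extend $\gamma$ by $(\gamma(0)+t\mathbf 1)_+$ on $[-1,0]$, and by $\mathbf 1\wedge(\gamma(M)+(t-M)\mathbf 1)$ on $[M,M+1]$. Only binary nodes move in these extensions. By Lemmas~\ref{lem:stable} and~\ref{lem:path}, we have a harmonic system with polynomially many nodes and pieces.

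All cell lengths and edge weights are at least $2^{-O(N_0)}$, and $|H_{jk}|\le2^{O(N_0)}$. For a cell node $j$ with $0<\gamma_j<1$ during $[0,M]$, the speed condition follows from $H_{jj}\dot\gamma_j=\sum_kw_{jk}\dot\gamma_k$. For a label, it follows from the eigenvalue bound in Lemma~\ref{lem:stable}. In the extensions, all moving nodes have speed $1$.

During $[0,M]$, only the labels contribute to the change of $G(\gamma(t))$. Hence $F=G-\sum_k(b^k-b^{k+1})G_k(z^k)$ on $\X$, and
\[
\E F=\E G-\sum_k\pi_kG_k(z^k)\le\E G-\Omega .
\]
On $\X$ we have $G-f=\sum_i\Psi_{i,a_i}(x_i)$, where $a_i$ is the index of $x_i$. The cell of $x_i$ lies in $[o_{i,a_i-1},o_{i,a_i+1}]$ because $|s_i|\le B/2$. On the local event that $x_i$ lies in a given half-open cell, the penalty is a convex quadratic in the cell feature $y$. Since $y(1-y)\unrhd0$, it is bounded in the order $\unrhd$ by the larger of its two endpoint values. Now \eqref{eq:marg}, \eqref{eq:pen} and \eqref{eq:Gamma} give $\E(G-f)\le\sum_k\pi_k\Gamma_k/(5n)\le\Omega$.
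\end{proof}

\section{Local surrogates for the functions $(y-p)_+$}\label{sec:surrogate}
\subsection{The construction}
Fix a feature $y$ and a \emph{threshold} $p\in(0,1)$, and write $R=2^{g+4}$. Put $\delta_\ell=y^{[\ell]}-p^{[\ell]}$, so that $|\delta_{\ell+1}-2\delta_\ell|\le1$. The surrogate takes as input \emph{readings} $r_i\in\{-1,0,1\}$ for $1\le i\le N-g$, and we set $r_0=0$. For now the readings are arbitrary. Call $r_i$ \emph{correct} if
\[
r_i\delta_i\ge2,\qquad\mbox{or}\qquad r_i=0\mbox{ and }|\delta_i|\le2 .
\]
The \emph{alarm} $\al_i$ is $1$ if no $y'\in[0,1]$ with $y'^{[i]}\equiv y^{[i]}\pmod{16}$ would make both $r_{i-1}$ and $r_i$ correct, and is $0$ otherwise. Put
\[
\Xi_p=\sum_{i=1}^{N-g}4^{-i}\al_i .
\]
An alarm at $i$ implies that $r_{i-1}$ or $r_i$ is incorrect. Conversely, \emph{all readings before the first alarm are correct}. To see this, suppose that $r_{i-1}$ is correct and that $y'$ witnesses $\al_i=0$. If $r_{i-1}=0$, then $|\delta_i|\le5$ for both $y$ and $y'$, so $y'^{[i]}=y^{[i]}$. If $r_{i-1}\ne0$, then $r_{i-1}\delta_i\ge3$ for both, so $r_i=r_{i-1}$. In both cases $r_i$ is correct.

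Let $\mathrm{low}(i')$ be the largest power of two dividing $i'$, and put
\[
\mathcal C(i)=\{i':1\le i'\le i,\ \ i-i'\le4\,\mathrm{low}(i')\}.
\]
For $i\ge1$ this set contains $i$ and has $O(\log N)$ elements. Moreover,
\begin{equation}\label{eq:checks}
\mathcal C(i)\cap[i'',(i+i'')/2]\ne\emptyset\qquad(1\le i''\le i).
\end{equation}
Indeed, take $i''$ itself if $i-i''\le4$. Otherwise take a multiple of a power of two that lies between $(i-i'')/4$ and $(i-i'')/2$.

We estimate $s_\ell=\mathrm{sign}\,\delta_\ell$ as follows. For $\ell\le g$, the symbol determines $s_\ell$, and we set $\hat s_\ell=s_\ell$. For $\ell>g$, let $\hat s_\ell$ be the nonzero reading of least index in $\mathcal C(\ell-g)$. If there is none, let $\hat s_\ell$ be the sign of the residue of $\delta_\ell$ modulo $R$ in $(-R/2,R/2]$. If all readings up to $\ell-g$ are correct, then $\hat s_\ell=s_\ell$.

The sign $s_{\ell-1}$ and the $\ell$-th digit of $y$ determine both $s_\ell$ and the increment
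\[
(2^{-\ell}y^{[\ell]}-p)_+-(2^{1-\ell}y^{[\ell-1]}-p)_+\in[0,2^{-\ell}].
\]
Let $\hat a_p$ be $(y^{[0]}-p)_+$ plus the sum of these increments for $1\le \ell\le N$, computed with $\hat s_{\ell-1}$ in place of $s_{\ell-1}$. Call $\ell$ a \emph{defect} if $\hat s_\ell$ is not the sign determined by $\hat s_{\ell-1}$ and the $\ell$-th digit. Let $\hat e_p$ be the sum of $2^{-\ell}$ over the defects.

\begin{lemma}\label{lem:sur}
For all values of $y$ and all readings,
\[
|\hat a_p-(y-p)_+|\le\hat e_p,\qquad \hat e_p\,(|y-p|+\hat e_p)\le160N\,\Xi_p/R .
\]
\end{lemma}
\begin{proof}
If the first defect is $\ell$, then the increments up to level $\ell$ are exact, and the later ones cause an error of at most $2^{-\ell}$. This gives the first bound.

Let $\ell$ be any defect. Then $\hat s_{i+g}\ne s_{i+g}$ for some $i\ge1$ with $i+g\in\{\ell-1,\ell\}$. So there is a first alarm $i^*\le i$, and $2^{-\ell}\le16\cdot2^{-i}/R$. It follows that $\hat e_p\le32\cdot2^{-i^*}/R$, and so $\hat e_p^2\le64\,\Xi_p/R$. It remains to prove
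\[
2^{-i}|y-p|\le6\cdot4^{-i^*},
\]
since summing over the defects then gives $\hat e_p|y-p|\le96N\Xi_p/R$.

This is clear if $|\delta_i|\le2$. Otherwise let $i''\le i$ be least with $|\delta_{i''}|\ge3$, so that $|y-p|\le6\cdot2^{-i''}$. Take $i'$ in the set \eqref{eq:checks}. If $i'<i^*$, then all readings up to $i'$ are correct and $r_{i'}\ne0$, which forces $\hat s_{i+g}=s_{i+g}$. Hence $2i^*\le i+i''$, as required.
\end{proof}

\subsection{Inequalities that the relaxation can verify}
Fix a bounded number of features and thresholds. \emph{Bag} $\ell$ consists of their symbols at levels $\ell-1$ and $\ell$, and their readings with index in $\mathcal C(\ell-g)\cup\mathcal C(\ell-g-1)$. A \emph{chain function} is a sum $\sum_{\ell=0}^N\varphi_\ell$, where $\varphi_\ell$ depends on bag $\ell$ and on one common set of $O(\log N)$ further symbols and readings of the same features and thresholds. In particular, $y,\hat a_p,\hat e_p$ and $\Xi_p$ are chain functions, since $\al_i$ depends only on bag $i+g$.

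On $\X$, each reading will be a function of at most two symbols. The relation $\unrhd$ always refers to the functions on $\X$ obtained by this substitution.

\begin{lemma}\label{lem:chain}
Suppose a chain function $\varphi$ is nonnegative when the readings and the feature values are treated as independent variables. Here each feature ranges over $2^{-N}\mathbb Z\cap[0,1]$, or over $\{0,1\}$ if it belongs to a binary node. Then $\varphi\unrhd0$.
\end{lemma}
\begin{proof}
Fix the values of the common symbols and readings. A symbol determines which digits may come next, and together with the next digit it determines the next symbol. Each reading lies in consecutive bags. So the assignments are exactly the paths through a layered graph whose layer $\ell$ consists of values of bag $\ell$. Let $\psi_\ell$ be the least value of $\varphi_0+\dots+\varphi_\ell$ over the paths ending at a given vertex of layer $\ell$, and put $\psi_{-1}=0$. Then
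$\varphi=\psi_N+\sum_\ell(\psi_{\ell-1}+\varphi_\ell-\psi_\ell)$,
and every term is nonnegative and local.
\end{proof}

For a piecewise linear function $\alpha(y)=\alpha_0+\alpha_1y+\sum_p\alpha_p(y-p)_+$ on $[0,1]$, define its \emph{upper surrogate}
\[
\bar\alpha=\alpha_0+\alpha_1y+\sum_p\big(\alpha_p\hat a_p+|\alpha_p|\hat e_p\big).
\]

\begin{lemma}\label{lem:upper}
If $\alpha$ is nonnegative and monotone, then $\bar\alpha\unrhd0$.
\end{lemma}
\begin{proof}
Slice $|\alpha'|$ into the components of its superlevel sets. This writes $\alpha$ as a nonnegative constant plus a positive combination of nonnegative ramps, each with at most two kinks. No kinks cancel, so $\bar\alpha$ is the same combination of the upper surrogates of the ramps. Apply Lemmas~\ref{lem:sur} and~\ref{lem:chain} to each ramp.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $\mathcal Q$ be a quadratic polynomial in $y$ and in variables $a_p,e_p$ indexed by polynomially many thresholds, and let $\sigma_p\ge0$. Suppose that:
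\begin{enumerate}
\item[(i)] at the \emph{exact values} $a_p=(y-p)_+$, $e_p=0$, we have $\mathcal Q=0$ and $|\partial\mathcal Q/\partial e_p|\le\sigma_p|y-p|$ for all $y\in[0,1]$;
\item[(ii)] the coefficients of $a_pa_q$, $a_pe_q$ and $e_pe_q$ are at most $\min\{\sigma_p,\sigma_q\}$ in absolute value.
\end{enumerate}
Then $\mathcal Q(y,\hat a,\hat e)\unlhd(\poly/R)\sum_p\sigma_p\Xi_p$.
\end{lemma}
\begin{proof}
Put $a_p^-=a_p-(y-p)$. We claim that $\mathcal Q$ is a linear combination of
\[
a_p^-a_q,\qquad e_pa_q,\qquad a_p^-e_q,\qquad e_pe_q\qquad(p\le q)
\]
with coefficients $O(\min\{\sigma_p,\sigma_q\})$. In the part of $\mathcal Q$ without $e$, remove each monomial $a_pa_q$ by subtracting a multiple of $a_p^-a_q$. What remains is a polynomial in $y$ plus $\sum_pa_pl_p(y)$ with $l_p$ affine. It vanishes at the exact values, so it is zero. Next, the part of $\mathcal Q$ linear in $e$ has, as the coefficient of $e_p$, an expression
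\[
\mu+\mu'(a_p-a_p^-)+\sum_{q<p}\mu_qa_q^-+\sum_{q\ge p}\mu_qa_q .
\]
Condition (i) just to the left of $p$ gives $\mu=0$ and $|\mu'|\le\sigma_p$. This proves the claim.

By Lemma~\ref{lem:sur}, each of the four products, evaluated at the surrogates, has absolute value at most
\[
\hat e_p|y-p|+\hat e_q|y-q|+\hat e_p\hat e_q\le160N(\Xi_p+\Xi_q)/R .
\]
One of its factors is a sum of at most $N+1$ nonnegative functions of single bags. Replacing that factor by one summand preserves the bound and gives a chain function. Apply Lemma~\ref{lem:chain} to each summand and add.
\end{proof}

\section{A zero gap for harmonic systems}\label{sec:core}
Fix an $(m,\kappa)$-bounded harmonic system, with $m$ and $\kappa$ as in Proposition~\ref{prop:reduce}. Take $K'$ and $N_1$ least with $K'\ge16m$ and $2^{N_1}\ge16m\kappa$. We will prove $\E F\ge0$.

\subsection{Making every edge almost linear}
Write $\mathcal V=\{0=\vartheta_0<\vartheta_1<\cdots\}$. Subdivide each edge $jk$ by nonbinary nodes $v_r$ with features $(1-\vartheta_r)y_j+\vartheta_ry_k$, and extend $\gamma$ by the same formula. Add to $G$ the form
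\[
\frac{w_{jk}}2\Big(\sum_r\frac{(v_r-v_{r-1})^2}{\vartheta_r-\vartheta_{r-1}}-(y_j-y_k)^2\Big),
\]
where the first and last $v_r$ stand for $y_j$ and $y_k$. This replaces the edge by a path. By Cauchy--Schwarz, the form is positive semidefinite and vanishes exactly when the $v_r$ interpolate linearly. So the new system is harmonic, has the same excess, and has at most $m$ pieces. From now on we work with it, and let $E=\poly$ be its number of edges.

By the choice of $K'$ and $N_1$, each edge $jk$ can be oriented so that $\gamma_j=T^{-1}(\gamma_k)$, with $j$ the old node if the edge has one. Here $T:[0,1]\to[0,1]$ is piecewise linear, with at most $m$ kinks and with slopes in $[1-\frac1{16m},1+\frac1{16m}]$. Its inverse is extended by $0$ below $T(0)$ and by $1$ above $T(1)$. Put
\[
h_{jk}=\int_0^{y_j}T+\int_0^{y_k}T^{-1}-y_jy_k .
\]
This is the slack in Young's inequality. The function $G-\sum w_{jk}h_{jk}$ is separable, and its derivative in $y_j$ at $\gamma_j(t)\in(0,1)$ is $\partial_jG(\gamma(t))$. Therefore
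\begin{equation}\label{eq:F}
F=\sum_{jk}w_{jk}h_{jk}\quad\mbox{on }\X,
\end{equation}
and for each nonbinary node $j$, the univariate terms in $y_j$ on the right add up to a quadratic polynomial.

\subsection{Stiffness and clocks}
For a closed time interval $J$, put $A(J)=\bigcap_{t\in J}A(t)$. The \emph{stiffness} of $j\in A(J)$ is
\[
\Sigma_j(J)=\min\{v^\top Hv:v_j=1,\ \mathrm{supp}\,v\subseteq A(J)\}=1/\big(H_{A(J)A(J)}^{-1}\big)_{jj}.
\]
It is at most $H_{jj}$ and is nondecreasing in $J$. For $0\le D<\min\{p,1-p\}$, let $\Sigma_j(p,D)$ be its value for $J=\{t:|\gamma_j(t)-p|\le D\}$. The next lemma says that large kinks occur only where the stiffness is large.

\begin{lemma}\label{lem:kink}
Let $j$ be nonbinary, $p\in(0,1)$, and $jk$ an edge. The jump of $w_{jk}\,d\gamma_k/d\gamma_j$ at $\gamma_j=p$ is at most $2\Sigma_j(p,0)$ in absolute value.
\end{lemma}
\begin{proof}
Let $J=\gamma_j^{-1}(p)$ and $A=A(J)$. Let $\beta,\beta'$ be the velocities just before and just after $J$, scaled so that $\beta_j=\beta_j'=1$. Then $H\beta$ and $H\beta'$ vanish on $A$. So $v=\beta\wedge\beta'$ satisfies $(Hv)_A\ge0$ and $(Hv)_j=\frac12\sum_kw_{jk}|\beta_k-\beta'_k|$. Since $H_{AA}v_A\ge(Hv)_A$ and $H_{AA}^{-1}\ge0$, we get $1=v_j\ge(Hv)_j/\Sigma_j(p,0)$.
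\end{proof}

Call a level $\ell$ \emph{inner} for $(j,p)$ if $j$ is nonbinary and $3\cdot2^{-\ell}<\min\{p,1-p\}$. Its \emph{weight} is
\[
\omega_\ell(j,p)=4^{-\ell}\,\Sigma_j(p,3\cdot2^{-\ell}).
\]
Its right and left \emph{flanks} are the intervals $\{y:y^{[\ell]}=p^{[\ell]}\pm2\}$. Put $P=30m^2E$, and assume $R>2P$. The next lemma, proved in Appendix~\ref{app:clock}, says that a stiff node is strongly linked to a node whose position can be read from one symbol.

\begin{lemma}\label{lem:clock}
Let $\ell$ be inner for $(j,p)$, with weight $\omega$. Each flank has a \emph{clock}, which consists of the following: equally spaced times $t_0<t_1<t_2<t_3$ interior to one piece, at which $\gamma_j$ lies in the flank; a path of edges from $j$ to a node $u$; and a number $\theta\in[\gamma_u(t_1),\gamma_u(t_2)]$. With $\beta=\gamma(t_1)-\gamma(t_0)$, these satisfy:
\begin{enumerate}
\item[(a)] $w_{ik}\beta_i\beta_k\ge\omega/P$ for each edge $ik$ of the path;
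\item[(b)] if $i$ is on the path, $q=\gamma_i(t_r)$ for some $r$, and $\ell'$ is inner for $(i,q)$ with $2^{-\ell'}\ge P\beta_i$, then $\Sigma_i(q,3\cdot2^{-\ell'})\,\beta_i^2\ge\omega/P$;
\item[(c)] the \emph{clock bit} $[y_u\ge\theta]$ is a function of one symbol of $y_u$.
\end{enumerate}
\end{lemma}

We now fix the readings for every pair $(j,p)$. At an inner level, the reading is $1$ if the right clock bit is $1$. Otherwise it is $-1$ if the left clock bit is $0$, and $0$ if the left clock bit is $1$. At a level that is not inner, the symbol of $y_j$ determines a correct reading, and we use that one. Alarms then occur only at inner levels, and the surrogates of binary nodes are exact.

Let $\Theta\ge0$ be the supremum of $\omega_\ell(j,p)\,\E\,\al_\ell$ over all $(j,p)$ and all inner levels $\ell\le N-g$, with $\Theta=0$ if there are none. It is finite because $\Sigma_j\le H_{jj}$.

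\subsection{A certificate for one edge}
Consider an oriented edge $jk$, and in this subsection write $x=y_j$ and $y=y_k$. At each kink $p$ of $T$, let $\tau_{p,+}$ and $\tau_{p,-}$ be the positive and negative parts of the jump of $T'$. These numbers sum to at most $1/8$. We may also \emph{mark} the edge: choose two more points $p\in(0,1)$, and at both set $\tau_{p,+}=\tau_{p,-}=\tau$ for some $\tau\le1/8$. For $\iota=(p,\pm)$, put $l_\iota(x)=\pm(x-p)$. Whether or not the edge is marked,
\[
T(x)=\rho_0+\rho x+\sum_\iota\pm\tau_\iota\,l_\iota(x)_+,\qquad \tfrac12\le\rho\le2 .
\]
Let $U_\iota,V_\iota,\mu_0,\mu_1$ be the upper surrogates of
\[
l_\iota(x)_+,\qquad l_\iota(T^{-1}y)_+,\qquad (T(0)-y)_+,\qquad (y-T(1))_+ .
\]
Define $Y$ by $y=\rho_0+\rho Y+\sum_\iota\pm\tau_\iota V_\iota-\mu_0+\mu_1$, and set
\begin{equation}\label{eq:hhat}
\hat h_{jk}=\frac\rho2(x-Y)^2+\sum_\iota\tau_\iota\Big(\frac12(U_\iota-V_\iota)^2+(U_\iota-l_\iota(x))V_\iota\Big)+\mu_0x+\mu_1(1-x).
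\end{equation}
Note that $U_\iota-l_\iota(x)$ is the upper surrogate of $(-l_\iota(x))_+$. So by Lemma~\ref{lem:upper}, each term in \eqref{eq:hhat} is a square or is $\unrhd0$.

Give the threshold $p$ of $x$ and the threshold $T(p)$ of $y$ the \emph{strength} $\sigma=\tau_{p,+}+\tau_{p,-}$. Give strength $1$ to the thresholds $T(0)$ and $T(1)$ of $y$, when they lie in $(0,1)$.

\begin{lemma}\label{lem:main}
For any marking of the edges and any local function $\chi$ with values in $\{0,1\}$,
\begin{equation}\label{eq:main}
\E[\chi F]\ \ge\ \frac12\sum_{jk}\sum_\iota w_{jk}\tau_\iota\,\E\big[\chi(U_\iota-V_\iota)^2\big]-\frac{\poly}R\sum_{jk}\sum_q w_{jk}\sigma_q\,\E[\chi\,\Xi_q],
\end{equation}
where $q$ runs over the thresholds at both ends of the edge. The thresholds that do not come from a marking contribute at most $\poly\cdot\Theta$ to the last double sum.
\end{lemma}
\begin{proof}
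Expanding \eqref{eq:hhat} and using the definition of $Y$ gives $\hat h_{jk}=\phi+\psi-xy$, where
\[
\phi=\rho_0x+\frac\rho2x^2+\sum_\iota\frac{\tau_\iota}2U_\iota^2,\qquad
\psi=\frac\rho2Y^2+\sum_{\iota=(p,\pm)}\tau_\iota\Big(\frac12V_\iota^2\pm pV_\iota\Big)+\mu_1 .
\]
Here $\phi$ involves only node $j$, and $\psi$ only node $k$. At the exact values, we have $Y=T^{-1}(y)$, $d\phi/dx=T(x)$ and $d\psi/dy=T^{-1}(y)$, and \eqref{eq:hhat} vanishes when $y=T(x)$. So $\hat h_{jk}=h_{jk}$ at the exact values. By \eqref{eq:F},
\[
\sum w_{jk}\hat h_{jk}-F=\sum_j\mathcal Q_j ,
\]
where $\mathcal Q_j$ is the weighted sum of the terms $\phi,\psi$ at node $j$, minus its exact value. For binary $j$, it vanishes on $\X$. For nonbinary $j$, the exact value is a quadratic polynomial in $y_j$, so $\mathcal Q_j$ is a quadratic polynomial in $y_j$ and its surrogates.

We check the bounds required by Lemma~\ref{lem:quad} for $\psi$; for $\phi$ they are immediate. The coefficients of $a_q$ and $e_q$ in $V_{(p,\pm)}$ are $O(1)$ if $q=T(p)$, and $O(\sigma_q)$ otherwise. In $\mu_0$, $\mu_1$ and $Y$, they are $O(\sigma_q)$. This gives (ii), up to a constant factor. At the exact values,
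\[
\frac{\partial\psi}{\partial V_\iota}=\tau_\iota(-l_\iota(Y))_+,\qquad \frac{\partial\psi}{\partial\mu_0}=Y\le2|y-T(0)|,\qquad\frac{\partial\psi}{\partial\mu_1}=1-Y\le2|y-T(1)|.
\]
Every kink $q$ of $l_\iota(T^{-1}y)_+$ has $l_\iota(T^{-1}q)\ge0$, so $(-l_\iota(Y))_+\le2|y-q|$. Hence $|\partial\psi/\partial e_q|=O(\sigma_q|y-q|)$, as needed for (i). Now apply Lemma~\ref{lem:quad} to each $\mathcal Q_j$, multiply by $\chi$, and apply $\E$. This proves \eqref{eq:main}.

For an unmarked threshold $q$ of a nonbinary node $j$, Lemma~\ref{lem:kink} gives $w_{jk}\sigma_q=O(\Sigma_j(q,0))$. Stiffness is nondecreasing in the radius, so $w_{jk}\sigma_q\E[\chi\Xi_q]=O(N\Theta)$.
\end{proof}

\subsection{Absorbing the errors}
\begin{proposition}\label{prop:core}
There are $R=\poly$ and $d=O(\log N)$ such that $\E F\ge0$ for every $(m,\kappa)$-bounded harmonic system and every pseudo-expectation $\E$.
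\end{proposition}
\begin{proof}
Suppose $\E F<0$. Lemma~\ref{lem:main}, applied to $1-\chi$ with no marking, gives
\begin{equation}\label{eq:chiF}
\E[\chi F]\le(\poly/R)\,\Theta
\end{equation}
for every local $\chi$ with values in $\{0,1\}$. We show that this forces $\Theta=0$.

Fix $(j,p)$ and an inner level $\ell\le N-g$, and put $c_0=\omega_\ell(j,p)/P$. The alarm $\al_\ell$ involves at most four clocks, at levels $\ell$ and $\ell-1$. If $\ell-1$ is inner, its weight is at least that of $\ell$. So all these clocks satisfy (a) and (b) of Lemma~\ref{lem:clock} with $c_0$ in place of $\omega/P$. Prescribe the values of their bits. Let $\chi$ indicate that the bits have these values and that $\al_\ell=1$. Then $c_0\E\chi\le\Theta$. We use the seminorm $\|\varphi\|=\E[\chi\varphi^2]^{1/2}$.

\emph{Step 1: each clock nearly agrees with $y_j$.} Consider one clock, with prescribed bit $b$ and terminal node $u$. Let $[t',t'']$ be $[t_0,t_1]$ if $b=1$, and $[t_2,t_3]$ if $b=0$. For a node $i$ on its path, put $q'=\gamma_i(t')$ and $q''=\gamma_i(t'')$, and define
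\[
Z_i=\frac{(y_i-q')_+-(y_i-q'')_+}{\beta_i}\in[0,1],\qquad \hat Z_i=\frac{\hat a_{q'}-\hat a_{q''}}{\beta_i},\qquad \eta_i=\frac{\hat e_{q'}+\hat e_{q''}}{\beta_i}.
\]
For $q\in\{q',q''\}$, split the levels $\ell'$ in $\Xi_q$ according to whether $2^{-\ell'}\ge P\beta_i$. Property (b) gives
\begin{equation}\label{eq:Xi}
\frac{c_0}{\beta_i^2}\,\E[\chi\,\Xi_q]\le N\Theta+2P^2c_0\,\E\chi\le\poly\cdot\Theta .
\end{equation}
By Lemma~\ref{lem:quad} with $\mathcal Q=e_q^2$, it follows that $c_0\|\hat e_q/\beta_i\|^2\le(\poly/R)\Theta$.

Mark each oriented edge $ik$ of the path at $q'=\gamma_i(t')$ and $q''=\gamma_i(t'')$, with $\tau=c_0/(16w_{ik}\beta_i^2)$. Property (a) and $\beta_k\le2\beta_i$ give $\tau\le1/8$. By \eqref{eq:main}, \eqref{eq:chiF} and \eqref{eq:Xi},
\[
c_0\,\|(U_\iota-V_\iota)/\beta_i\|^2\le(\poly/R)\,\Theta\qquad\mbox{for }\iota=(q',+)\mbox{ and }\iota=(q'',+).
\]
Subtract these two functions $(U_\iota-V_\iota)/\beta_i$. The map $T$ is affine on a neighborhood of $[q',q'']$, and the terms from later kinks cancel. The difference is therefore $\hat Z_i-\hat Z_k$ plus four error terms of the kind just bounded. The triangle inequality along the path now gives
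\begin{equation}\label{eq:sync}
c_0\big(\|\hat Z_u-\hat Z_j\|+\|\eta_u\|+\|\eta_j\|\big)^2\le(\poly/R)\,\Theta .
\end{equation}

\emph{Step 2: an alarm forces a disagreement.} When $\chi=1$, each clock has $Z_u=b$, so $(2b-1)(Z_u-Z_j)=|b-Z_j|$. Suppose this is less than $1$ for every clock. Then bit $1$ implies that $y_j$ is above the left end of the flank, and bit $0$ implies that $y_j$ is below its right end. This makes $r_{\ell-1}$ and $r_\ell$ correct, which contradicts $\al_\ell=1$.

The argument holds for arbitrary values of $y_j$ and of the terminal features, with $\chi$ regarded as a function of their symbols. Also $|\hat Z_i-Z_i|\le\eta_i$ for arbitrary readings. So Lemma~\ref{lem:chain} gives
\[
\chi\ \unlhd\ \chi\sum_{\mathrm{clocks}}\big((2b-1)(\hat Z_u-\hat Z_j)+\eta_u+\eta_j\big).
\]

\emph{Step 3: conclusion.} Apply $\E$ to this inequality. By Cauchy--Schwarz and \eqref{eq:sync}, we get $c_0\E\chi\le(\poly/R)\Theta$. Sum over the at most $16$ prescriptions of the bits, multiply by $P$, and take the supremum over $(j,p,\ell)$. The result is
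\[
\Theta\le(\poly/R)\,\Theta .
\]
The polynomial does not depend on $R$, so we may choose $R=\poly$ to make the factor less than $1$. Then $\Theta=0$. Lemma~\ref{lem:main} with $\chi=1$ and no marking gives $\E F\ge0$, a contradiction.
\end{proof}

\section{An $\eps$ relaxation gap for general dimension $n$}
\begin{theorem}\label{thm:main}
For every $n\ge2$ and $0<\eps\le1/4$, the set $\mathcal R_{n,\eps}$ is a lifted SDP relaxation of size $(n\log\frac1\eps)^{O(\log\log(n/\eps))}$, and its gap is at most $\eps$ on every instance $(Q,c)\in\mathcal N_\infty^n$.
\end{theorem}
\begin{proof}
The size bound is \eqref{eq:size}. Let $v^*$ be the value of \eqref{eq:qp}, and let $\E$ be a pseudo-expectation. Replace the off-diagonal entries of $Q$ that lie in $(-\eps_0,0)$ by $0$. This does not decrease the optimal value, and it raises the pseudo-expectation of the objective by at most $n^2\eps_0$. For the new instance, Propositions~\ref{prop:reduce} and~\ref{prop:core} give $\E f\ge\E F\ge0$. Hence, for the original instance,
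\[
\E(x^\top Qx+c^\top x)\ge v^*-(n^2+1)\eps_0 .
\]
The entrywise tolerance in $\mathcal R_{n,\eps}$ costs at most $4n^2\eps_0$ more. So the gap is at most $6n^2\eps_0\le\eps$.
\end{proof}

Let $\mathcal D_n$ be the cone of pairs $(0,H)$ where $H$ is symmetric, with zero diagonal and nonpositive entries. \citet{ZW} showed that tightness on $\mathcal N_\infty^n$ amounts to inclusion in $\mathcal M_n+\mathcal D_n$. Part (i) below is the approximate form of this inclusion.

\begin{corollary}
(i) Every point of $\mathcal R_{n,\eps}$ is within entrywise $\ell_1$-distance $\eps$ of $\mathcal M_n+\mathcal D_n$.

(ii) For all $n\ge2$ and $q\ge1$, there is one lifted SDP relaxation of size $2^{O(\log^2(nq))}$ whose value determines the exact optimal value of every submodular instance with integer entries in $[-2^q,2^q]$.
\end{corollary}
\begin{proof}
(i) By duality, the distance of $(\bar x,\bar X)$ from $\mathcal M_n+\mathcal D_n$ is the largest value of
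\[
\inf_{\mathcal M_n+\mathcal D_n}(Q\bullet X+c^\top x)-(Q\bullet\bar X+c^\top\bar x)
\]
over $(Q,c)$ with entries in $[-1,1]$. The infimum is finite only for $(Q,c)\in\mathcal N^n_\infty$, and then it is the value of \eqref{eq:qp}.

(ii) At an optimal solution with the fewest fractional coordinates, the corresponding principal submatrix of $Q$ is nonsingular. By Cramer's rule, the optimal value has denominator at most $\Delta^2$, where $\Delta=(n2^{q+1})^n$. Two distinct such rationals differ by at least $\Delta^{-4}$. Apply Theorem~\ref{thm:main} with $\eps=2^{-q-2}\Delta^{-4}$.
\end{proof}

\section{Conclusion}
The $\Omega(n/m^2)$ gap for submodular BCQP is a limitation of linear cuts in the variables $(x,X)$. With auxiliary variables, a single SDP of size quasi-polynomial in $n$ and $\log(1/\eps)$ has gap $\eps$ on the whole class. The result concerns the size of the formulation, and its constants are too large for computation. We have not proved a polynomial bound. The factor $\log\log(n/\eps)$ in the exponent comes only from the $O(\log N)$ readings in $\mathcal C(i)$, and whether it can be removed remains open.

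\section{Code and Data Disclosure}
The proofs rely on no code, data or numerical computation.

\begin{thebibliography}{99}\small
\bibitem[Bach(2019)]{Bach} F. Bach. Submodular functions: from discrete to continuous domains. \emph{Math. Program.}, 175, 2019.
\bibitem[Bauermeister et~al.(2021)]{Bau} H. Bauermeister, E. Laude, T. M\"ollenhoff, M. Moeller, and D. Cremers. Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields. arXiv:2107.06028, 2021.
\bibitem[Beck(2017)]{Beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem[Ben-Tal and Nemirovski(2001)]{BTN} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26, 2001.
\bibitem[Berman and Plemmons(1994)]{BP} A. Berman and R. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
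\bibitem[Bienstock and Mu\~noz(2018)]{BM} D. Bienstock and G. Mu\~noz. LP formulations for polynomial optimization problems. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem[Burer et~al.(2026)]{BNW} S. Burer, K. Natarajan, and R. Willemsen. On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996, revised 2026.
\bibitem[Ishikawa(2003)]{Ishikawa} H. Ishikawa. Exact optimization for Markov random fields with convex priors. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 25, 2003.
\bibitem[Khajavirad(2026)]{Kh} A. Khajavirad. Tight semidefinite programming relaxations for sparse box-constrained quadratic programs. arXiv:2601.18545, 2026.
\bibitem[Kim and Kojima(2003)]{KK} S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. \emph{Comput. Optim. Appl.}, 26, 2003.
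\bibitem[Lasserre(2001)]{Lasserre} J. B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11, 2001.
\bibitem[Lov\'asz(1983)]{Lovasz} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem[Lyons and Peres(2016)]{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem[Padberg(1989)]{Padberg} M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. \emph{Math. Program.}, 45, 1989.
\bibitem[Topkis(1978)]{Topkis} D. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26, 1978.
\bibitem[Wainwright and Jordan(2008)]{WJ} M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.}, 1, 2008.
\bibitem[Zhang and Wang(2026)]{ZW} J. Zhang and G. Wang. On the $\Omega(n)$ SDP relaxation gap for submodular box-constrained quadratic programming. arXiv:2609.03617, 2026.
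\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
The idea is that a direction of insufficient curvature would lead from a point where $f$ is small to a point where $f\le0$.

Write $\lambda_j=\lambda_{I_j}$, and let $\xi_j\in[0,1]$ be the relative position of $z_j$ in $I_j$. Let $u$ be the coordinate whose index changes during $[k,k+1]$. In coordinate $u$, the windows $W_k$ and $W_{k+1}$ cover three blocks, which we call bottom, middle and top. Since $4n>|\partial_jf|$, each $I_j$ belongs to $W_k$ or $W_{k+1}$. Unless $j=u$ and $I_u$ is bottom or top, we have $\partial_jf(z)=\Phi_j'(o)-\Phi_j'(z_j)$ for some $o\in I_j$. Hence
\begin{equation}\label{eq:force}
-2\lambda_j\xi_j\ \le\ |I_j|\,\partial_jf(z)\ \le\ 2\lambda_j(1-\xi_j).
\end{equation}
If $I_u$ is bottom, then $\partial_uf(z)\ge0$, so the left inequality still holds. Of the points $z^l$, the proof uses only that they are ordered minimizers. By the symmetry $x\mapsto\mathbf 1-x$ with time reversed, we may therefore assume that $I_u$ is not top if $u\in A$.

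Suppose the lemma fails. Then $(\nabla^2f)_{AA}+\Lambda$ has an eigenvector $D\ge0$ with eigenvalue at most $\eps_0/n$. Extend $D$ by zero outside $A$, put $d_j=D_j/|I_j|$, and scale so that $\max_jd_j=1$. If $u\in A$, $I_u$ is bottom and $d_u\ge1/(2BS)$, let $i=u$. Otherwise choose $i$ with $d_i=1$. Put $\bar r=S/d_i\le2BS^2$. Each block $I$ has $|I|\le(2B/K)\,\mathrm{dist}(I,\{0,1\})$, so $z\pm\bar rD$ lies in the box. Choose $l$ with $I_i\subseteq W_l$ and $\lambda_i=\Gamma_l/(5n^2)$.

\emph{Case $l>k$.} Let $v$ minimize $f$ on $W_l^{s+\mathbf e_u}$, so that $f(v)\le\Gamma_l$. Put $\bar v=v\vee z^l\ge z$. Since $v\wedge z^l\in W_l$, the optimality of $z^l$ and \eqref{eq:pen} give $f(z^l)\le f(v\wedge z^l)+\Gamma_l$. By submodularity, $f(\bar v)\le2\Gamma_l$.

Follow the path $x(r)=\bar v\vee(z+rD)$ for $0\le r\le\bar r$. Suppose that $u\in A$ and $I_u$ is bottom. Then $I_u\not\subseteq W_l$, so $i\ne u$, $\bar r=S$ and $d_u<1/(2BS)$. The extra shift places $v_u$ at least one cell above $I_u$, so $\bar v_u-z_u\ge|I_u|/(2B)>\bar rD_u$. Thus coordinate $u$ never moves in this situation, and every moving coordinate $j$ satisfies \eqref{eq:force}. For such $j$, submodularity and the eigenvalue equation give
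\[
D_j\,\partial_jf(x(r))\le D_j\,\partial_jf(z+rD)\le2\lambda_jd_j(1-\xi_j-rd_j)+\frac{\eps_0}n\,rD_j^2 .
\]
We integrate over the times when $j$ moves and sum over $j$. There are three contributions.
\begin{itemize}
\item The last terms contribute at most $\eps_0\le\Gamma_l$, since $\bar rD_j\le1$.
\item The positive part of the first term contributes at most $\lambda_j$, and contributes nothing unless $\bar v_j<\max I_j$. In that case $I_j\subseteq W_l$, so $\lambda_j\le\Gamma_l/(5n^2)$. The total is at most $\Gamma_l$.
\item Since $I_i\subseteq W_l$, we have $\bar v_i-z_i\le6|I_i|$, so coordinate $i$ moves whenever $rd_i>6$. Over this range, its first term contributes at most $-\lambda_i((S-1)^2-25)\le-20n^2\lambda_i=-4\Gamma_l$.
\end{itemize}
Hence $f(x(\bar r))\le2\Gamma_l+\Gamma_l+\Gamma_l-4\Gamma_l=0$, which contradicts $f\ge\eps_0$.

\emph{Case $l\le k$.} Let $v$ minimize $f$ on $W_l$, and follow the path $v\wedge z^l\wedge(z-rD)$. The same computation applies with the order reversed. It uses only the left inequality in \eqref{eq:force}, which holds for all $j\in A$.\qed

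\section{Proof of Lemma~\ref{lem:clock}}\label{app:clock}
Let $J=\{t:|\gamma_j(t)-p|\le3\cdot2^{-\ell}\}$. On some piece, $\gamma_j$ covers at least a fraction $1/m$ of the flank. Divide that part of the piece into five equal parts, and let $t_0,\dots,t_3\in J$ be the division times. Then $\beta_j\ge2^{-\ell}/(5m)$.

Form an electrical network on the nodes with $\beta_i>0$, with conductances $c_{ik}=w_{ik}\beta_i\beta_k$. Ground the nodes outside $A(J)$, and let $A'$ be the set of the others. Since $H\beta=0$ on $A(J)$, a node of $A(J)$ with $\beta_i=0$ has no neighbor in the network. For the same reason, the grounded Laplacian is $\mathsf L=(\beta_iH_{ik}\beta_k)_{i,k\in A'}\succ0$. So the effective conductance from $i\in A'$ to the ground is
\[
C_i=1/(\mathsf L^{-1})_{ii}=\Sigma_i(J)\,\beta_i^2,\qquad\mbox{and}\qquad C_j\ge\omega/(25m^2).
\]

Send a unit current from $j$ to the ground. The voltages $V=\mathsf L^{-1}\mathbf e_j$ lie in $[0,1/C_j]$. The current is acyclic, so it decomposes into at most $E$ paths. Choose one that carries at least $1/E$, and let $u$ be its grounded end. Each of its edges has $c_{ik}\ge C_j/E\ge\omega/P$, which is (a). For $i\ne u$ on the path, the rest of the path has resistance at most $EV_i$. Hence
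\begin{equation}\label{eq:Ci}
C_i\ge1/(EV_i)\ge C_j/E\ge\omega/P .
\end{equation}

Next we bound the total motion $\Delta=\gamma(\max J)-\gamma(\min J)$ along the path. We have $H\Delta=0$ on $A(J)$. So $\psi_i=\Delta_i/\beta_i$ satisfies
\[
(\mathsf L\psi_{A'})_i\ge\sum_{k\ \mathrm{grounded}}c_{ik}\psi_k\ge0\qquad(i\in A').
\]
Multiplying by $V^\top$ gives $\psi_j\ge\psi_u\sum_iV_ic_{iu}\ge\psi_u/E$, because the sum is the current into $u$. For $i\ne u$ on the path, the maximum principle gives $\psi_{A'}\ge\psi_iC_i\,\mathsf L^{-1}\mathbf e_i$. Therefore $\psi_j\ge\psi_iC_iV_i\ge\psi_i/E$. Since $\psi_j\le30m$, every node on the path satisfies
\[
\Delta_i\le30mE\,\beta_i\le P\beta_i .
\]

Now let $i,q,\ell'$ be as in (b). The time interval that defines $\Sigma_i(q,3\cdot2^{-\ell'})$ contains $J$, so for $i\ne u$ the claim follows from \eqref{eq:Ci}. The node $u$ is binary, or else $\gamma_u$ takes the value $0$ or $1$ on $J$. In the second case, $\gamma_u$ stays within $P\beta_u$ of $\{0,1\}$ on $J$. In both cases no such level $\ell'$ is inner for $(u,q)$. This proves (b).

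If $u$ is binary, take $\theta=\gamma_u(t_1)\in(0,1)$; the clock bit is then $y_u$ itself. Otherwise choose $\ell''$ with $\beta_u/2<2^{-\ell''}\le\beta_u$, and let $\theta$ be a multiple of $2^{-\ell''}$ in $[\gamma_u(t_1),\gamma_u(t_2)]$. Then $\min\{\theta,1-\theta\}<2P\,2^{-\ell''}<R\,2^{-\ell''}$. So the symbol of $y_u$ at level $\min\{\ell'',N\}$ determines $[y_u\ge\theta]$, which is (c).\qed

\end{document}
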